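# Matroids, Insertions, and Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic problem in fair optimization is to find a large common independent set of two matroids in which each of two colors has a prescribed share. Chierichetti, Kumar, Lattanzi, and Vassilvitskii gave a 2/3-approximation that rebalances a largest set along augmenting paths. We prove their theorem with a much simpler step: insert an element and delete at most two that are in its way. One short count handles all balance requirements, with the same running time and a smaller additive term. A second short argument finds a balanced set within two elements of the optimum.

## 1 Introduction

When an algorithm assigns students to schools or advertisements to slots, its best solution may almost exclude one group. A common remedy is to color the elements by group and to bound the share of each color in the solution.

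Chierichetti et al. [2019] studied this requirement for the intersection of two matroids, a setting that includes bipartite matching. Their main result is a deterministic algorithm for two colors. It runs in time $O(Qn^3)$, where $n$ is the number of elements and $Q$ is the cost of an independence test. Its output has size at least $\frac23\mathrm{OPT}-2$ when the colors must be equally frequent (their Theorem 8), and at least $\frac23\mathrm{OPT}-3$ for general bounds on the shares (their Corollary 9).

Their algorithm starts from a largest common independent set and makes every step gain one element of the scarce color. To achieve this, it builds an exchange graph, enlarges the usual sets of sources and sinks, and follows a shortest augmenting path. The analysis must show that the modified augmentation preserves independence, and that the absence of a path certifies optimality. General bounds on the shares then need a separate case analysis.

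**Our contributions.** We observe that a step need not gain an element of the scarce color. It is enough that it increases the overlap with one fixed solution of that color, and such a step follows directly from the matroid axioms (Lemma 3). This gives a balanced set of size at least $\frac23\mathrm{OPT}-\frac43$ in time $O(Qn^3)$, for all bounds on the shares (Theorem 4). Both results above follow.

Lemma 3 and Theorem 4 are the entire proof. The only outside ingredient is ordinary matroid intersection, which we call twice, on the same two inputs as Chierichetti et al. Our analysis never looks inside these calls, so it involves no exchange graph and no augmenting path.

As a supplement, we show that the same lemma, together with weighted matroid intersection, gives size at least $\mathrm{OPT}-2$ (Theorem 6). A standard construction shows that the constant 2 is the best possible in the oracle model (Proposition 7).

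**Related work.** The closest work is that of Chierichetti et al. [2019], whose outline follows the blue-red matching algorithm of Nomikos et al. [2007]. From them we take the plan of combining a largest solution with a largest solution of one color, and the accounting of two deletions per addition. Lemma 3 is a textbook fact. It is the reason that an intersection of two matroids is 2-extendible in the sense of Mestre [2006]. Our contribution is the observation that this fact suffices. We know of no earlier proof of the theorem that is this elementary.

Another line of work obtains small additive losses by heavier methods. Berger et al. [2011] treat matroid intersection with a budget, using Lagrangian relaxation, adjacency on the solution polytope, and the gasoline puzzle. Balasubramanian et al. [2026] round a fractional common independent set with loss $O(\log n)$ in every color. They also report recent work with a loss linear in the number of colors. The interest of Theorem 6 is therefore its short proof and sharp constant, rather than the existence of an additive guarantee.

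Theorem 6 interpolates between a mostly red and a mostly blue solution. This idea is not ours: Yuster [2012] uses it to find almost exact matchings. Aharoni et al. [2017] prove a related existence theorem for two matroids and two colors, and Aprile and Di Summa [2026] treat matchings with three colors. Finally, Hörsch et al. [2024] show that exact color constraints on two matroids are intractable in the oracle model. Proposition 7 uses the paving matroid technique found there and in earlier lower bounds.

## 2 Preliminaries

We write $S+x$ for $S\cup\{x\}$ and $S-y$ for $S\setminus\{y\}$. A *matroid* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I$ of *independent* subsets of $E$ such that:

- (hereditary property) subsets of independent sets are independent;
- (exchange property) if $X,Y\in\mathcal I$ and $|X|<|Y|$, then $X+y\in\mathcal I$ for some $y\in Y\setminus X$.

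We are given matroids $M_1=(E,\mathcal I_1)$ and $M_2=(E,\mathcal I_2)$ with $|E|=n$, through oracles that test independence in time $Q$. A set is *feasible* if it belongs to $\mathcal I_1\cap\mathcal I_2$. We use the classical matroid intersection algorithm.

**Theorem 1** (Edmonds [1970], Lawler [1975]; see Schrijver [2003, Chapter 41])**.** *Given $F\subseteq E$, a largest feasible subset of $F$ can be found deterministically in time $O(Qn^3)$.*

Each element is RED or BLUE, and $S_c$ denotes the set of elements of $S$ with color $c$.

**Definition 2** (Balance)**.** *Fix $0\le\alpha\le\beta\le1$. A set $S$ is* $(\alpha,\beta)$-balanced, *or simply* balanced, *if $\alpha|S|\le|S_c|\le\beta|S|$ for both colors $c$. It is* perfectly balanced *if $|S_{\rm RED}|=|S_{\rm BLUE}|$, which is the case $\alpha=\beta=1/2$.*

Let OPT be the largest size of a balanced feasible set, and let ALG be the size of an algorithm's output.

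An upper bound on the share of one color is a lower bound on the share of the other. So, with $\gamma=\max\{\alpha,1-\beta\}$,

$$S\text{ is balanced}\iff S\text{ has at least }\gamma|S|\text{ elements of each color.}\tag{1}$$

If $\gamma>1/2$, only the empty set is balanced, and we return it. From now on we assume $\gamma\le1/2$.

## 3 Warmup: Inserting into a single matroid

An element of one independent set can be added to another without disturbing their common part.

**Lemma 3.** *Let $S$ and $R$ be independent in a matroid, and let $x\in R\setminus S$. Then $S+x$ can be made independent by deleting at most one element, which lies in $S\setminus R$.*

*Proof.* The set $(S\cap R)+x$ is independent, since it is contained in $R$. While it is smaller than $S$, enlarge it by an element of $S$ using the exchange property. The result is an independent subset of $S+x$ of size at least $|S|$. It omits at most one element of $S+x$, and no element of $(S\cap R)+x$. □

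The element to delete, if any, can be found with $O(n)$ independence tests by trying each candidate.

## 4 Intersection of two matroids

In this section we prove the 2/3-approximation. Let $S$ and $R$ be feasible and let $x\in R\setminus S$. To *insert* $x$ into $S$, apply Lemma 3 separately in $M_1$ and in $M_2$, and make both deletions from $S+x$. The new set is feasible by the hereditary property. Thus an insertion adds one element of $R$ and deletes at most two elements, none of them in $R$.

The algorithm starts from a largest feasible set. It inserts elements from a fixed solution $R$ of the scarce color until that color reaches a quota $k$, and then returns a subset of size $2t$.

---

**Algorithm 1** Balancing by insertion

**Input:** Matroids $M_1,M_2$ on a two-colored set $E$, and $\gamma\le1/2$
**Output:** A balanced feasible set

1. $T\leftarrow$ a largest feasible set. Name the colors so that $|T_{\rm RED}|\le|T_{\rm BLUE}|$.
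2. $R\leftarrow$ a largest feasible subset of $E_{\rm RED}$.
3. $t\leftarrow$ the largest integer with $3t\le|T|$ and $2\gamma t\le|R|$.
4. $k\leftarrow\min\{t,|R|\}$ and $S\leftarrow T$.
5. **while** $|S_{\rm RED}|<k$ **do** insert any element of $R\setminus S$ into $S$.
6. Return any $2t$ elements of $S$ that include at least $k$ of each color.

---

An insertion may delete RED elements, so $|S_{\rm RED}|$ can even decrease during the loop. We measure progress by $|S\cap R|$ instead.

**Theorem 4.** *Algorithm 1 returns an $(\alpha,\beta)$-balanced feasible set in time $O(Qn^3)$, and*

$$\mathrm{ALG}\ \ge\ 2\left\lfloor\frac{\mathrm{OPT}}3\right\rfloor\ \ge\ \frac23\,\mathrm{OPT}-\frac43 .$$

*Proof.* While $|S_{\rm RED}|<k\le|R|$, there is an element of $R\setminus S$ to insert. Each insertion increases $|S\cap R|$ by one, and $S\cap R\subseteq S_{\rm RED}$, so there are at most $k$ insertions. Each decreases $|S|$ by at most one. Hence the loop ends with

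$$|S_{\rm RED}|\ge k\qquad\text{and}\qquad|S|\ \ge\ 3t-k\ \ge\ 2t\ \ge\ 2k.$$

The final $S$ also has at least $k$ BLUE elements. If there was no insertion, this holds by the naming of the colors. Otherwise the loop stopped with exactly $k$ RED elements, since an insertion adds only one element, and the other $|S|-k\ge k$ elements are BLUE.

So step 6 can be carried out. Its output is a subset of $S$ and is therefore feasible. It is balanced by (1), because $k=\min\{t,|R|\}\ge2\gamma t$.

An optimal solution shows that $|T|\ge\mathrm{OPT}$, and its RED part shows that $|R|\ge\gamma\,\mathrm{OPT}$. Thus $\lfloor\mathrm{OPT}/3\rfloor$ meets both conditions in step 3, and $\mathrm{ALG}=2t\ge2\lfloor\mathrm{OPT}/3\rfloor$.

Steps 1 and 2 take time $O(Qn^3)$ by Theorem 1. The remaining steps take time $O(Qn^2)$. □

This proves Theorem 8 and Corollary 9 of Chierichetti et al. [2019] in full. The two subsections below are not needed for that purpose.

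### 4.1 An additive guarantee

Algorithm 1 inserts arbitrary elements and may pay one deletion in each matroid. When the target set is larger than the current set, the exchange property offers an element that costs nothing in $M_1$. We can then move toward the target without shrinking.

**Lemma 5.** *Let $B$ and $R$ be feasible sets of the same size $s$, with more than half of $B$ BLUE and more than half of $R$ RED. Then a perfectly balanced feasible set of size at least $s-2$ can be found in time $O(Qn^2)$.*

*Proof.* Let $S$ be $B$ with one element removed, and repeat the following step while $S\not\subseteq R$. Since $|S|=s-1<|R|$, there is $x\in R\setminus S$ with $S+x\in\mathcal I_1$. By Lemma 3, there is $y\in S\setminus R$ with $S+x-y\in\mathcal I_2$. (If no deletion is needed, take any $y\in S\setminus R$.) Replace $S$ by the feasible set $S+x-y$.

Each step takes $O(n)$ independence tests and decreases $|S\setminus R|$. After fewer than $s$ steps, $S$ is therefore $R$ with one element removed.

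Let $h=\lfloor(s-1)/2\rfloor$. The number of RED elements in $S$ starts at $h$ or below, ends at $h$ or above, and changes by at most one per step. At some point, then, $S$ has exactly $h$ RED elements and $s-1-h\ge h$ BLUE elements. Keep $h$ of each color, for a total of $2h\ge s-2$. □

To obtain $B$ and $R$ we use weighted matroid intersection. Given weights on $E$ and an integer $s$, one can find in deterministic polynomial time a feasible set of maximum weight among those of size $s$, if such sets exist [Lawler, 1975, Brezovec et al., 1986].

**Theorem 6.** *An $(\alpha,\beta)$-balanced feasible set of size at least $\mathrm{OPT}-2$ can be found in deterministic polynomial time.*

*Proof.* For each size $s$ that a feasible set can have, use $0/1$ weights to find two feasible sets of size $s$: a set $B_s$ with the most BLUE elements and a set $R_s$ with the most RED elements. Apply Lemma 5 to each pair that meets its hypothesis, and return the largest balanced set among the sets $B_s$, $R_s$ and the outputs of the lemma.

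Consider $s=\mathrm{OPT}$. If $B_s$ or $R_s$ is balanced, we are done, so suppose neither is. Comparison with an optimal solution shows that $B_s$ has at least $\gamma s$ BLUE elements. By (1), it must then have fewer than $\gamma s\le s/2$ RED elements. In the same way, $R_s$ has fewer than $s/2$ BLUE elements. So Lemma 5 applies, and its output is balanced because $\gamma\le1/2$. □

### 4.2 Hardness of a smaller loss

For completeness, we give the standard construction in the form needed here.

**Proposition 7.** *Let $m\ge2$ be even. A deterministic algorithm that guarantees $\mathrm{ALG}\ge\mathrm{OPT}-1$ for perfect balance makes at least $\binom m{m/2}$ independence tests on some instance with $2m$ elements.*

*Proof.* Let $E$ consist of $m$ pairs, each with one RED and one BLUE element. A set is independent in $M_1$ if it contains at most one element of each pair. Let $\mathcal P$ be the family of perfectly balanced sets of size $m$ in $\mathcal I_1$. It has $\binom m{m/2}$ members, and any two of them differ in at least two pairs.

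For $\mathcal F\subseteq\mathcal P$, let $\mathcal I_2$ consist of all sets of size at most $m$ that are not in $\mathcal F$. This family is hereditary. The exchange property needs checking only when $|X|=m-1$, $|Y|=m$, and $X\not\subseteq Y$. In that case $Y\setminus X$ has at least two elements, and at most one of them completes $X$ to a member of $\mathcal P$. So $M_2$ is a matroid.

Run the algorithm with $\mathcal F=\mathcal P$. Its output has even size less than $m$. If it never tests some $Z\in\mathcal P$ in $M_2$, then it gives the same output for $\mathcal F=\mathcal P\setminus\{Z\}$. In that instance $\mathrm{OPT}=m$ and $\mathrm{ALG}\le m-2$, a contradiction. □

## 5 Conclusions

Given a largest feasible set and a largest feasible set of its scarce color, the 2/3-approximation needs only the matroid axioms and a count of insertions. The proof of Theorem 4 applies to any hereditary family that admits such insertions and in which these two sets can be computed. Matchings in general graphs are an example, since an edge of one matching meets at most two other edges of a second matching, and neither belongs to the first. We do not know whether an equally short argument gives a constant additive loss for three or more colors.
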